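# The exact cost of memory in spot-checking by sampling without replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many quantum protocols certify a block of trials by checking a uniformly random subset of fixed size. The usual error bounds, such as Serfling's inequality, assume that the outcomes are independent of this subset. That assumption fails for a sequential source that remembers which trials were checked. We determine what such a source can gain. For pass/fail outcomes, the worst-case error of any count-based confidence bound equals the probability that a random lattice path meets the bound's failure set. Against a preset threshold, memory gains nothing: the error is exactly the hypergeometric tail of parallel sampling. Serfling's bound and fixed estimation-factor bounds remain valid after rounding down to an integer. For real-valued outcomes, or for past-conditional pass probabilities, the error of a threshold test at most doubles, and the factor two is optimal. For real-valued outcomes, Serfling's bound fails at every confidence level.

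---

A quantum system that has been measured for certification is usually no longer available for use. A verifier with $n$ systems therefore measures $k$ of them and draws conclusions about the other $m=n-k$. Choosing the checked set uniformly at random fixes both the cost of testing and the size of the output. For parallel trials, this procedure is analyzed with Serfling's inequality [1], a standard tool in quantum sampling and quantum key distribution (QKD) [2,3]. Sharper bounds have since been developed [4,5]. All of them treat the outcomes as a population that exists before the sample is drawn.

Sequential trials do not form such a population. A source that learns the earlier choices knows how many checks remain and can adapt to this number. Pfister et al. [6] identified this kind of leakage as a gap in several QKD security proofs, and Tamaki et al. [7] responded by replacing the sampling bound with a martingale inequality. In the adversarial sampling model of Ref. [8], Alon et al. [9] found the sample complexity of uniform sampling up to unspecified constants. Recently, Zhang, Seshadri and Knill [10] introduced estimation factors, which give explicit bounds for sequential trials when each check is decided by a fresh coin toss. They use Serfling's inequality only as a benchmark, because its proof requires parallel trials and does not address past-conditional expectations.

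In this work, we ask whether the bounds for sampling without replacement are actually false for sequential trials, and if so, by how much. The answer depends on the bound and on the outcomes. Threshold tests on pass/fail outcomes lose nothing, and Serfling's bound for such outcomes loses only a rounding. The exact hypergeometric confidence bound can fail with probability tending to one. The results also apply to the coin-toss protocol of Ref. [10], where they give threshold tests that need fewer trials than estimation factors.

***Sampling model.*** We follow the notation of Ref. [10]. Trial $i$ has an outcome $X_i\in[0,1]$ and is checked when $Y_i=0$; otherwise $Y_i=1$. Before trial $i$ there remain $n_i=n-i+1$ trials and $k_i=k-\sum_{j<i}(1-Y_j)$ checks. Our only assumption is

$$
\mathbb P(Y_i=0\mid \mathit{Past}_i,X_i)=k_i/n_i. \tag{1}
$$

This is the free-choice assumption of Ref. [10] for a uniformly random $k$-element set. The source may have unlimited memory and may learn each choice as soon as the trial ends. We call it *binary* if $X_i\in\{0,1\}$, with $1$ denoting a pass. With $\Theta_i=\mathbb E(X_i\mid\mathit{Past}_i)$, define

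$$
R=\sum_i(1-Y_i)X_i,\qquad S'=\sum_iY_iX_i,\qquad S=\sum_iY_i\Theta_i .
$$

The verifier observes $R$ and wants a lower bound on $S'$ or $S$ with error at most $\epsilon$. We write $\omega=k/n$, $\tau=km/n$ and $\ell=\ln(1/\epsilon)$.

***Worst-case error.*** Consider a uniformly random path from $(0,0)$ to $(k,m)$ with unit steps to the right and upward. Let $h(A)$ be the probability that it visits a set $A$. This can be computed by counting paths in $O(km)$ arithmetic operations. Our basic result is that, for every $A$,

$$
\max_{\text{binary sources}}\mathbb P\big((R,S')\in A\big)=h(A). \tag{2}
$$

The idea is to record the $Y_i$ in a row of $n$ cells, filling from the left when $X_i=1$ and from the right when $X_i=0$. Whatever the source does, the completed row is uniformly shuffled. The source controls only the place where the two ends meet. See App. B.

Suppose that the verifier fixes integers $a,b$, accepts when $R\ge a$, and then asserts $S'>b$. A path visits the quadrant $\{x\ge a,\ y\le b\}$ exactly when it lies there after $a+b$ steps. Hence

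$$
\max_{\text{binary sources}}\mathbb P(R\ge a,\ S'\le b)=H(a,b):=\sum_{x\ge a}\frac{\binom kx\binom m{a+b-x}}{\binom n{a+b}}. \tag{3}
$$

A fixed string with $a+b$ ones attains this value. Thus every bound on this event that holds for parallel trials also holds for sequential trials. No other way of scheduling $k$ checks gives a smaller worst-case error.

It matters that $a$ is fixed in advance. For parallel trials, one may invert $H$ at the observed value of $R$. For sequential trials, the worst-case error of that procedure tends to one (App. D).

***Data-dependent bounds.*** Bounds that are affine in $R$ behave much better. In App. C we show that every binary source satisfies

$$
\mathbb P\big(S'<\lfloor L(R)\rfloor\big)\le\epsilon
\quad\text{for}\quad
L(x)=\frac mk\,x-\sqrt{\frac{nm\ell}{2k}} . \tag{4}
$$

Serfling's bound, in the form used in Ref. [10], has $m+1$ in place of $m$ under the root, so it too is valid after rounding down.

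The same holds for the extremal estimation factors of Ref. [10]. Fix $\beta>0$ and $0<t<1/(1-\omega)$, and put $T'(v)=(1-(1-\omega)te^{-\beta v})/\omega$. With exactly $k$ checks, their bound is

$$
L(x)=\frac{x\ln T'(1)+(k-x)\ln T'(0)+m\ln t-\ell}{\beta}. \tag{5}
$$

These factors were designed for independent coin tosses, so their original proof does not apply under Eq. (1). Nevertheless, $\lfloor L(R)\rfloor$ has error at most $\epsilon$.

For large blocks, the worst-case error of Eq. (4) tends to $\epsilon$ exactly. So does that of Eq. (5) with the mean-and-variance tuning of Ref. [10] (App. D). At $\epsilon=0.01$, the limiting worst-case error of Eq. (4) for parallel binary trials is about $0.0012$. Memory uses up precisely this slack.

***Conditional expectations and real outcomes.*** Two randomized rounding schemes reduce the remaining cases to Eq. (2). For threshold tests they give

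$$
\begin{aligned}
\mathbb P(R\ge a,\ S\le b)&\le 2H(a,b) &&\text{for binary sources},\\
\mathbb P(R\ge a,\ S'\le b)&\le 2H(a,b) &&\text{for all sources}.
\end{aligned} \tag{6}
$$

Neither factor of two can be reduced. App. E proves this and extends Eq. (6) to all nondecreasing bounds.

Real-valued outcomes give the source an additional ability. By hedging, it can arrange that

$$
\frac Rk-\frac{S'}m=\binom nk\omega^k(1-\omega)^m\sim\frac1{\sqrt{2\pi\tau}} \tag{7}
$$

*for every choice of the checked set*. No larger bias can be guaranteed. Serfling's inequality would limit the probability of this deviation to about $e^{-1/\pi}\approx0.73$. App. F shows that Serfling's bound in fact fails at every confidence level.

***Application example.*** In the self-testing example of Ref. [10], let $X_i=1$ mean that the CHSH game is won. The past-conditional extractability of a Bell state is at least $f(\Theta_i)$, where [11]

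$$
f(\theta)=\frac12+\frac{8\theta-4-I_{\rm th}}{2(2\sqrt2-I_{\rm th})},\qquad I_{\rm th}=\frac{16+14\sqrt2}{17}.
$$

Choose $a,b$ with $2H(a,b)\le\epsilon$. By Eq. (6), the probability of accepting while the unchecked pairs have average extractability at most $f(b/m)$ is at most $\epsilon$. If checks are decided by coin tosses, the same test applies with $a,b$ chosen as functions of the realized number of checks (Lemma A.1).

To compare methods, fix the acceptance threshold $a/k=p$. To leading order, the certified pass rate is $p-z\sqrt{p(1-p)/\tau}$, with $z$ as below. Here $\bar\Phi$ is the standard normal tail.

| Method | $z$ | $z$ at $\epsilon=0.01$ | Relative number of trials |
|---|---|---|---|
| Estimation factors [10] | $\sqrt{2\ell}$ | 3.03 | 1 |
| Eq. (6), for $S$ | $\bar\Phi^{-1}(\epsilon/2)$ | 2.58 | 0.72 |
| Eq. (3), for $S'$ | $\bar\Phi^{-1}(\epsilon)$ | 2.33 | 0.59 |

For $n=10^5$, $\omega=0.1$ and a threshold at CHSH value $2.7$, the leading-order loss in certified extractability falls from $0.065$ to $0.055$. This comparison concerns threshold tests. Estimation factors also give a bound for every observed score and permit early stopping.

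***Discussion.*** A binary source under Eq. (1) plays the card-guessing game of Blackwell and Hodges [12], with score $m+R-S'$. The distribution of this score under greedy play is known [13]. Equation (2) covers every strategy and every event. Its proof extends the bottom-of-the-deck argument familiar from the "next card red" puzzle [14].

App. C adapts Reeve's reverse-martingale proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality [15] to a finite population. Through Eq. (2), the bound in Eq. (4) is a tail estimate for the two-sample Kolmogorov–Smirnov statistic. A related estimate with a prefactor appears in Ref. [16]. Greene and Wellner [17] conjectured an unrounded version with a slightly smaller exponent and proved it for $k=m$. We neither use nor prove that conjecture.

The sum-preserving rounding in App. E is Chromy's [18]. Its real-rootedness is known from the theory of pivotal sampling [19], and we include a short proof. The hedging rule in App. F follows Cover's construction for binary prediction [20].

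***Conclusion.*** For pass/fail trials, Eq. (2) gives the exact effect of memory on every count-based certificate. The threshold estimates used in quantum sampling and QKD therefore need no parallel-trial assumption (App. G). We have not determined the best error factor for Serfling's bound with real outcomes, or whether the factor four in Theorem E.1 is needed. Unbounded outcomes and data-dependent block lengths are not covered.

# Appendix

## A. Notation and preliminaries

Throughout, $k,m\ge1$ and $0<\epsilon<1$. A *source* is a joint distribution satisfying Eq. (1). The variable $\mathit{Past}_i$ determines all earlier pasts, choices and checked outcomes. In statements about $S'$, it also determines the earlier unchecked outcomes.

A *word* is a string of $k$ zeros and $m$ ones. Its *path* is $(x_j,y_j)_{j=0}^n$, where $x_j$ and $y_j$ count the zeros and ones among the first $j$ letters. For a uniformly random word and $u\in[0,1]$, put

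$$
B_n(u)=\sqrt\tau\left(\frac{x_j}k-\frac{y_j}m\right)=\frac{x_j-\omega j}{\sqrt\tau},\qquad j=\lfloor nu\rfloor .
$$

We use three classical facts.

**(F1)** If a sum $N$ of independent Bernoulli variables has an integer mean, then that mean is a median [21]. For a general mean $\mu$, lowering or raising the success probabilities gives $\mathbb P(N\ge\lfloor\mu\rfloor)\ge\frac12$ and $\mathbb P(N\le\lceil\mu\rceil)\ge\frac12$.

**(F2)** As $k,m\to\infty$, the process $B_n$ converges weakly to a standard Brownian bridge $B$ [22]. In particular, $x_j/k-j/n$ and $y_j/m-j/n$ tend to zero in probability, uniformly in $j$.

**(F3)** The process $B(u)/(1-u)$ is a standard Brownian motion at time $u/(1-u)$. For $\alpha_0,\alpha_1>0$, the bridge reaches the line $\alpha_0(1-u)+\alpha_1u$ with probability $e^{-2\alpha_0\alpha_1}$ [23].

The first lemma transfers all of our error bounds to the coin-toss protocol.

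**Lemma A.1.** *Suppose that $\mathbb P(Y_i=0\mid\mathit{Past}_i,X_i)$ equals the same constant in $(0,1)$ for all $i\le n$. Conditional on the event $E$ that exactly $k$ trials are checked, Eq. (1) holds and the $\Theta_i$ are unchanged.*

*Proof.* By iterated conditioning, $Y_i,\dots,Y_n$ are i.i.d. and independent of $(\mathit{Past}_i,X_i)$. Given the past, $E$ says that exactly $k_i$ of them vanish, so Eq. (1) follows by symmetry. Also, $\mathbb P(E\mid\mathit{Past}_i,X_i)$ does not depend on $X_i$. Conditioning on $E$ therefore preserves the distribution of $X_i$ given $\mathit{Past}_i$. ∎

## B. Path theorem for binary sources

Given a binary source, build a word $W$ in $n$ initially empty cells. In trial $i$, write $Y_i$ in the leftmost empty cell if $X_i=1$, and in the rightmost empty cell if $X_i=0$.

**Lemma B.1.** *The word $W$ is uniformly distributed.*

*Proof.* Fix a word $w$. Let $E_i$ be the event that the letters written in the first $i$ trials agree with $w$, and set

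$$
N_i=\mathbf 1_{E_i}\Big/\binom{n-i}{k_{i+1}},\qquad 0\le i\le n .
$$

Condition on $(\mathit{Past}_i,X_i)$, which determines the next cell. On $E_{i-1}$, the word $w$ has $k_i$ zeros in the $n_i$ empty cells. According as $w$ has a zero or a one in the next cell, Eq. (1) gives the conditional expectation of $N_i$ as

$$
\frac{k_i}{n_i}\binom{n_i-1}{k_i-1}^{-1}
\qquad\text{or}\qquad
\frac{n_i-k_i}{n_i}\binom{n_i-1}{k_i}^{-1}.
$$

Both equal $\binom{n_i}{k_i}^{-1}=N_{i-1}$. Outside $E_{i-1}$, both $N_i$ and $N_{i-1}$ vanish. Hence $\mathbb P(W=w)=\mathbb E(N_n)=N_0=\binom nk^{-1}$. ∎

**Theorem B.2 (Path theorem).** *Equation (2) holds for every set $A$ of lattice points.*

*Proof.* The trials with $X_i=1$ fill exactly the first $R+S'$ cells of $W$. These cells contain $R$ zeros and $S'$ ones, so $(R,S')$ lies on the path of $W$. Lemma B.1 gives the upper bound.

For equality, let the source output ones until the running values of $(R,S')$ lie in $A$, and zeros afterward. Then $(R,S')\in A$ exactly when the path of the uniform word $(Y_1,\dots,Y_n)$ visits $A$. ∎

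**Corollary B.3.** *Equation (3) holds for integers $0\le a\le k$ and $0\le b\le m$. Any other rule that checks exactly $k$ trials, using private randomness and earlier checked outcomes, has worst-case error at least $H(a,b)$.*

*Proof.* The coordinates of a path are nondecreasing. It therefore visits $\{x\ge a,\ y\le b\}$ exactly when it reaches $x=a$ within $a+b$ steps, that is, when $x_{a+b}\ge a$. This event has probability $H(a,b)$.

For the second claim, place $a+b$ passes uniformly at random before the experiment. Given the verifier's observations, the unobserved outcomes remain exchangeable. The checked outcomes are thus $k$ draws without replacement under any rule, and $\mathbb P(R\ge a)=H(a,b)$. On that event, $S'=a+b-R\le b$. ∎

For a linear statistic, one source is worst at all thresholds simultaneously.

**Proposition B.4.** *Fix a real $\lambda$, and let the source output $X_i=1$ exactly when $\lambda k_i>n_i-k_i$. Then $\lambda R-S'=\max_j(\lambda x_j-y_j)$ along the path of $W$.*

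With $\lambda=m/k$, the bias $R/k-S'/m$ then has the null distribution of the one-sided two-sample Kolmogorov–Smirnov statistic.

*Proof.* Put $s_j=\lambda x_j-y_j$. If the empty cells before trial $i$ are $l+1,\dots,r$, then $s_r-s_l=\lambda k_i-(n_i-k_i)$. The source increases $l$ if $s_l<s_r$ and decreases $r$ otherwise. In either case, $[l,r]$ continues to contain a maximizer of $s$. At the end, $l=r=R+S'$. ∎

## C. Validity of Serfling and estimation-factor bounds

Let $Q=[0,k]\times[0,m]$. With $0\ln0=0$, define

$$
\begin{aligned}
\Lambda(x,y)&=(x+y)\ln(x+y)-x\ln x-y\ln y,\\
J(x,y)&=\Lambda(k,m)-\Lambda(x,y)-\Lambda(k-x,m-y).
\end{aligned}
$$

The function $\Lambda$ is homogeneous of degree one. In terms of the Bernoulli Kullback–Leibler divergence,

$$
J(x,y)=k\,D_{\rm KL}(x/k\,\|\,u)+m\,D_{\rm KL}(y/m\,\|\,u),\qquad u=\frac{x+y}n. \tag{C1}
$$

Thus $J$ is the large-deviation exponent for a fixed population, and it vanishes on the diagonal $y/m=x/k$. The next theorem attains this exponent with no union bound over the possible numbers of passes.

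**Theorem C.1.** *Let $K\subseteq Q$ be a nonempty closed convex set on which $y/m<x/k$. Every binary source satisfies*

$$
\mathbb P\big((R,S'+1)\in K\big)\le\exp\Big(-\min_KJ\Big).
$$

*Proof.* By Theorem B.2, it suffices to bound the probability that a uniform path has a point $(x,y)$ with $(x,y+1)\in K$.

*Step 1: an interior minimizer.* We may assume that $K$ meets the interior of $Q$. Otherwise, apply the result to small closed neighborhoods of $K$ in $Q$ and use the continuity of $J$.

Let $z_*=(x_*,y_*)$ minimize $J$ on $K$. Since $z_*$ is below the diagonal, $x_*>0$ and $y_*<m$. Suppose that $y_*=0$ or $x_*=k$. Along a segment from $z_*$ to a point of $K$ interior to $Q$, the term $y\ln y$ or $(k-x)\ln(k-x)$ of $J$ has initial derivative $-\infty$. The remaining terms have finite derivatives, which contradicts minimality. So $z_*$ is interior to $Q$. Set

$$
\kappa=\frac{mx_*-ky_*}{k-x_*}>0 .
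$$

*Step 2: a reverse supermartingale.* Read backward, the path is a Markov chain. From $(x,y)$ it moves to $(x-1,y)$ with probability $x/(x+y)$, and otherwise to $(x,y-1)$. Define

$$
M(x,y)=\prod_{j=1}^x\left(1+\frac{\kappa}{y+j}\right).
$$

For $x,y\ge1$,

$$
\frac{M(x-1,y)}{M(x,y)}=\frac{x+y}{x+y+\kappa},\qquad
\frac{M(x,y-1)}{M(x,y)}=\frac{x+y}{x+y+\kappa}\cdot\frac{y+\kappa}y .
$$

The expected ratio is one. On the edge $x=0$ the function is constant, and on the edge $y=0$ it decreases along the chain. So $M$ is a nonnegative supermartingale. By the maximal inequality, it reaches $e^{J(z_*)}M(k,m)$ with probability at most $e^{-J(z_*)}$.

Put $g(s)=\ln(1+\kappa/s)$ and

$$
G(x,y)=\int_y^{x+y}g(s)\,ds=\Lambda(x,y+\kappa)-\Lambda(x,y).
$$

Because $g$ is decreasing,

$$
G(x,y+1)\le\ln M(x,y)\le G(x,y). \tag{C2}
$$

*Step 3: the sublevel sets of $G$ are convex.* Fix $c>0$. Since $g>0$ and its integral diverges at infinity, there is a unique $N(y)>y$ with $\int_y^{N(y)}g=c$. In the nonnegative quadrant, $G\le c$ is equivalent to $x+y\le N(y)$. The function

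$$
\varphi(s)=\frac1{g(s)}=\frac1\kappa\int_0^1s^{1-v}(s+\kappa)^v\,dv
$$

is concave, because weighted geometric means are concave. Differentiating the definition of $N$ gives, for $y>0$,

$$
N'=\frac{\varphi(N)}{\varphi(y)},\qquad
N''=\frac{\varphi(N)\,\big(\varphi'(N)-\varphi'(y)\big)}{\varphi(y)^2}\le0 .
$$

Hence $N$ is concave and $\{G\le c\}$ is convex.

*Step 4: comparison with $J$.* With $\rho=x_*/(k-x_*)$, the choice of $\kappa$ gives

$$
(x_*,\,y_*+\kappa)=\rho\,(k-x_*,\,m-y_*),\qquad
(k,\,m+\kappa)=(1+\rho)(k-x_*,\,m-y_*).
$$

The homogeneity of $\Lambda$ now yields

$$
\nabla G(z_*)=\nabla J(z_*),\qquad G(z_*)-G(k,m)=J(z_*). \tag{C3}
$$

Since $z_*$ minimizes $J$ on the convex set $K$, we have $\nabla G(z_*)\cdot(z-z_*)\ge0$ for all $z\in K$.

We claim that $G\ge G(z_*)$ on $K$. Suppose that $G(z)<G(z_*)$ for some $z\in K$, and put $z'=z+(\eta,0)$. For small $\eta>0$, we still have $G(z')<G(z_*)$. Because $\partial_xG>0$, we also have $\nabla G(z_*)\cdot(z'-z_*)>0$. Thus $G$ exceeds $G(z_*)$ somewhere on the segment from $z_*$ to $z'$, contradicting Step 3.

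Consequently, at any path point with $(x,y+1)\in K$, Eqs. (C2) and (C3) give

$$
\ln M(x,y)\ge G(z_*)\ge J(z_*)+\ln M(k,m).
$$

The maximal inequality of Step 2 completes the proof. ∎

**Corollary C.2.** *Let $L$ be given by Eq. (4) or Eq. (5). Every binary source satisfies $\mathbb P(S'<\lfloor L(R)\rfloor)\le\epsilon$.*

*Proof.* Let $K=\{(x,y)\in Q:y\le L(x)\}$. We first show that $J\ge\ell$ on $K$.

For Eq. (4), applying Pinsker's inequality to both terms of Eq. (C1) gives $J\ge2\tau(x/k-y/m)^2$. On $K$, we have $x/k-y/m\ge\sqrt{\ell/(2\tau)}$, as required.

For Eq. (5), put $q_v=\omega T'(v)\in(0,1)$, so that $1-q_v=(1-\omega)te^{-\beta v}$. Then

$$
\begin{aligned}
\ell+\beta\big(L(x)-y\big)=\Lambda(k,m)&+x\ln q_1+y\ln(1-q_1)\\
&+(k-x)\ln q_0+(m-y)\ln(1-q_0).
\end{aligned}
$$

The right side is at most $J(x,y)$, because $x\ln q+y\ln(1-q)\le-\Lambda(x,y)$ for every $q\in(0,1)$.

In both cases $K$ misses the diagonal, so $L(x)<mx/k$ on $[0,k]$. Since $S'$ is an integer, $S'<\lfloor L(R)\rfloor$ is then equivalent to $(R,S'+1)\in K$. This is impossible if $K$ is empty, and otherwise Theorem C.1 applies. ∎

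## D. Asymptotic tightness

Since $H(a,b)=\mathbb P(x_{a+b}\ge a)$, we can write

$$
H(a,b)=\mathbb P\Big(B_n\big(\tfrac{a+b}n\big)\ge\sqrt\tau\,\big(\tfrac ak-\tfrac bm\big)\Big). \tag{D1}
$$

By (F2), $H(a,b)\to\bar\Phi(z)$ if $a/k\to p\in(0,1)$ and $\sqrt\tau(a/k-b/m)\to z\sqrt{p(1-p)}$. This gives the last two rows of the table in the main text.

**Proposition D.1.** *Let $n\to\infty$ with $k/n$ converging to a point of $(0,1)$. Fix $p\in(0,1)$ and put $\sigma^2=p(1-p)$. Let $L$ be given by Eq. (4), or by Eq. (5) with $\beta=\sqrt{2\ell\tau}/(m\sigma)$ and $t=e^{\beta p}$. The worst-case error of $\lfloor L(R)\rfloor$ over binary sources tends to $\epsilon$.*

These are the values of $\beta$ and $t$ proposed in Ref. [10] for mean $p$ and variance $\sigma^2$.

*Proof.* For $v\in\{0,1\}$, Taylor expansion gives

$$
\ln T'(v)=\frac mk\beta(v-p)-\frac{mn}{2k^2}\beta^2(v-p)^2+O(n^{-3/2}).
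$$

Substituting in Eq. (5), we obtain, uniformly in $u=x/k\in[0,1]$,

$$
L(x)=\frac mkx-m\sigma\sqrt{\frac{\ell}{2\tau}}\left(\frac{1-u}{1-p}+\frac up\right)+O(1).
$$

Equation (4) has the same form with $p=1/2$. By Theorem B.2 and (F2), the worst-case error converges to the line-crossing probability in (F3) with

$$
\alpha_0=\frac{\sigma\sqrt{\ell/2}}{1-p},\qquad \alpha_1=\frac{\sigma\sqrt{\ell/2}}{p}.
$$

The rounding and the remainder do not affect the limit, because that probability is continuous in $\alpha_0$ and $\alpha_1$. Finally, $2\alpha_0\alpha_1=\ell$. ∎

For parallel binary trials, the exact lower confidence bound is $L_H(R)$, where $L_H(x)=\min\{y:H(x,y)>\epsilon\}$.

**Proposition D.2.** *As $k,m\to\infty$, the worst-case error of $L_H(R)$ over binary sources tends to one.*

*Proof.* Since $H$ is nondecreasing in $y$, the failure set is $A=\{H\le\epsilon\}$. For $j\ge1$, the variance of $B_n(j/n)$ is $\frac jn\frac{n-j}{n-1}\le\frac jn$. By Eq. (D1) and Chebyshev's inequality, the path visits $A$ whenever $B_n(u)>\sqrt{u/\epsilon}$ for some $u$. By (F2), for each $\eta>0$,

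$$
\liminf h(A)\ge\mathbb P\big(B(u)>\sqrt{u/\epsilon}\ \text{ for some }u\in[\eta,1]\big).
$$

By the law of the iterated logarithm at zero, the right side tends to one as $\eta\downarrow0$. Now apply Theorem B.2. ∎

## E. Conditional expectations and real-valued outcomes

Call a set of lattice points in $Q$ *monotone* if it is closed under increasing $x$ and decreasing $y$. The failure set of any nondecreasing lower bound is monotone.

**Theorem E.1.** *Let $A$ be monotone.*

1. *Every binary source satisfies $\mathbb P\big((R,\lceil S\rceil)\in A\big)\le2h(A)$.*
2. *Every source satisfies $\mathbb P\big((\lfloor R\rfloor,\lceil S'\rceil)\in A\big)\le2h(A)$.*
3. *Every source satisfies $\mathbb P\big((\lfloor R\rfloor,\lceil S\rceil)\in A\big)\le4h(A)$.*

Taking $A$ to be a quadrant gives Eq. (6). Parts 1 and 3 do not require the unchecked outcomes to be realized. Part 2 uses the following rounding scheme [18,19].

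**Lemma E.2.** *Numbers $w_1,\dots,w_n\in[0,1]$ can be rounded to random bits $\tilde X_i$, each generated without knowledge of the later numbers, so that:*

- *$\mathbb E(\tilde X_i)=w_i$;*
- *$\sum_i\tilde X_i$ is the floor or the ceiling of $\sum_iw_i$;*
- *for each index set $I$, the sum $\sum_{i\in I}\tilde X_i$ is distributed as a sum of independent Bernoulli variables.*

*Proof.* Let $c_i$ be the fractional part of $\sum_{j\le i}w_j$, and put $\xi_i=\sum_{j\le i}\tilde X_j-\lfloor\sum_{j\le i}w_j\rfloor$. Starting from $c_0=\xi_0=0$, use the following rules.

(i) If $c_{i-1}+w_i<1$, let $q=w_i/(1-c_{i-1})<1$. Output $0$ if $\xi_{i-1}=1$. Otherwise output $1$ with probability $q$.

(ii) If $c_{i-1}+w_i\ge1$, let $q=c_i/c_{i-1}$, with $q=0$ when $c_{i-1}=0$. Output $1$ if $\xi_{i-1}=0$. Otherwise output $1$ with probability $q$.

By induction, $\xi_i\in\{0,1\}$ and $\mathbb P(\xi_i=1)=c_i$. This proves the first two properties.

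For the third, fix a complex $s$ with positive imaginary part, and let $C=\{\alpha+\alpha's:\alpha,\alpha'\ge0\}$. After step $i$, define

$$
F_e=\mathbb E\Big(s^{\sum_{j\in I,\,j\le i}\tilde X_j}\,\mathbf 1_{\{\xi_i=e\}}\Big),\qquad e\in\{0,1\}.
$$

We claim that $F_0\ne0$ and $r=F_1/F_0\in C$ at every step. Initially $F_0=1$ and $r=0$. Let $v=s$ if the next index belongs to $I$, and $v=1$ otherwise. The two rules map $(F_0,r)$ to

$$
\Big((1-q)F_0,\ \frac{r+qv}{1-q}\Big)
\qquad\text{and}\qquad
\Big(\big(v+(1-q)r\big)F_0,\ \frac{qvr}{v+(1-q)r}\Big).
$$

The cone $C$ is convex and contains no line. So the first map preserves the claim, and $v+(1-q)r\ne0$ in the second. The second ratio is either zero or $q/(r^{-1}+(1-q)v^{-1})$. It lies in $C$ because inversion exchanges $C\setminus\{0\}$ with its complex conjugate, which is also closed under addition.

The probability generating function of $\sum_{i\in I}\tilde X_i$ therefore takes the nonzero value $F_0(1+r)$ at $s$. As its coefficients are nonnegative, all its zeros are real and nonpositive. Hence it factors into Bernoulli generating functions. ∎

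*Proof of Theorem E.1.* In each case we construct a binary source with the same choices $Y_i$ and with sums $\tilde R,\tilde S'$. The construction uses auxiliary randomness independent of the original experiment, which is added to the past after each trial. It suffices to show that, conditional on the whole original experiment,

$$
\tilde R\ge a\quad\text{and}\quad\tilde S'\le b \tag{E1}
$$

has probability at least $1/2$ in parts 1 and 2, and at least $1/4$ in part 3. Here $(a,b)$ is the rounded pair in the statement. Indeed, if $(a,b)\in A$, then Eq. (E1) implies $(\tilde R,\tilde S')\in A$, and Theorem B.2 bounds the probability of that event by $h(A)$.

For parts 1 and 3, draw $\tilde X_i$ with fresh randomness as a Bernoulli variable. Its mean is $X_i$ if $Y_i=0$ and $\Theta_i$ if $Y_i=1$. By Eq. (1), $X_i$ and $Y_i$ are independent given the past. So, given the enlarged past and either value of $Y_i$, the probability that $\tilde X_i=1$ is $\Theta_i$. Thus $\tilde X_i$ and $Y_i$ are conditionally independent, and the new source satisfies Eq. (1).

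Given the original experiment, $\tilde R$ and $\tilde S'$ are independent sums of independent Bernoulli variables, with means $R$ and $S$. By (F1), Eq. (E1) has probability at least $1/4$. For a binary source $\tilde R=R$, and the probability is at least $1/2$.

For part 2, apply Lemma E.2 with $w_i=X_i$. The bit $\tilde X_i$ depends only on $X_1,\dots,X_i$ and the auxiliary randomness, so Eq. (1) is preserved. Condition on the original experiment. By the lemma and (F1), each of the two inequalities in Eq. (E1) has probability at least $1/2$.

If $R+S'\le a+b$, then $\tilde R+\tilde S'\le a+b$, and the first inequality implies the second. Otherwise $\tilde R+\tilde S'\ge a+b$, and the second implies the first. In both cases Eq. (E1) has probability at least $1/2$. ∎

**Proposition E.3.** *Neither factor of two in Eq. (6) can be replaced by a smaller constant.*

*Proof.* Fix $z>0$, let $k,m\to\infty$, and take

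$$
a=\lceil k/2\rceil,\qquad b=\lfloor m/2-mz/(2\sqrt\tau)\rfloor .
$$

By Eq. (D1), $H(a,b)\to\bar\Phi(z)$. Fix $z'>z$ and $0<u_0<1/2$. The source outputs ones until the first $j\le u_0n$ at which the path of $(Y_1,\dots,Y_n)$ satisfies

$$
B_n(j/n)\ge z'(1-y_j/m)\quad\text{and}\quad y_j\le b .
$$

By (F2), (F3) and the reflection principle, such a $j$ exists with limiting probability $2\bar\Phi\big(z'\sqrt{(1-u_0)/u_0}\big)$.

After this trial, a real-valued source outputs the constant $\theta=(b-y_j)/(m-y_j)$. Then $S'=b$ and

$$
\frac Rk=\frac bm+\Big(1-\frac bm\Big)\frac{x_j/k-y_j/m}{1-y_j/m}
\ge\frac12+\frac{z'-z}{2\sqrt\tau}-\frac1m . \tag{E2}
$$

For large $k,m$, this implies $R\ge a$.

A binary source instead outputs independent Bernoulli variables of mean $\theta$. Then $S=b$, and Eq. (E2) describes the conditional mean of $R/k$. Its conditional variance is at most $1/(4k)$. If we also let $k/m\to\infty$, this variance is $o(1/\tau)$, so $R\ge a$ with conditional probability tending to one.

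Letting $z'\downarrow z$ and $u_0\uparrow1/2$ gives errors approaching $2\bar\Phi(z)$ in both cases. ∎

## F. Failure of Serfling's bound for real-valued outcomes

Write $D=R/k-S'/m$ and $\delta_*=\binom nk\omega^k(1-\omega)^m$. Let $\mathrm{Bin}(r)$ denote a binomial variable with parameters $r$ and $\omega$.

**Theorem F.1.**

1. *The source that outputs $X_i^*=\mathbb P(\mathrm{Bin}(n-i)<k_i)$, evaluated at the current $k_i$, has $D=\delta_*$ for every checked set.*
2. *Every source has $D\le\delta_*$ with positive probability.*
3. *For every $\epsilon\in(0,1)$, there are $d'>\sqrt{\ell/2}$ and sources with $\liminf\mathbb P(\sqrt\tau D\ge d')>\epsilon$ as $k,m\to\infty$.*

The bound in Eq. (4) asserts that $\sqrt\tau D\le\sqrt{\ell/2}$, up to rounding. In part 3, $S'$ falls below this bound by an amount of order $m/\sqrt\tau$, which no rounding can repair.

*Proof.* Put $Z_i=1-Y_i$. Since $\sum_i(Z_i-\omega)=0$,

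$$
\tau D=\sum_i(Z_i-\omega)X_i=-\sum_i(Z_i-\omega)(1-X_i).
$$

Let $V(r,s)=\mathbb E(\mathrm{Bin}(r)-s)_+$ and $V_i=V(n-i,k_{i+1})$. We have

$$
\begin{gathered}
V(r,s)=\omega V(r-1,s-1)+(1-\omega)V(r-1,s),\\
V(r-1,s-1)-V(r-1,s)=\mathbb P(\mathrm{Bin}(r-1)\ge s).
\end{gathered}
$$

These identities give $V_i-V_{i-1}=(Z_i-\omega)(1-X_i^*)$, and $V_n=0$. A source that outputs ones through trial $j$ and $X_i^*$ afterward therefore achieves

$$
\tau D=V_j . \tag{F1}
$$

For part 1, take $j=0$. With $\pi_r=\mathbb P(\mathrm{Bin}(n)=r)$, we have $(r-k)\pi_r=(1-\omega)\big(r\pi_r-(r+1)\pi_{r+1}\big)$. Summing over $r\ge k$ gives $V_0=(1-\omega)k\pi_k=\tau\delta_*$.

For part 2, subtracting the identity of part 1 gives

$$
\tau(D-\delta_*)=\sum_i(Z_i-\omega)(X_i-X_i^*).
$$

If $k_i=0$, then $Z_i=X_i^*=0$. If $k_i=n_i$, then $Z_i=X_i^*=1$. In both cases the $i$th term is nonpositive. Otherwise, each sign of $Z_i-\omega$ has probability at least $1/n$ given $(\mathit{Past}_i,X_i)$. So all terms are nonpositive with probability at least $n^{-n}$.

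For part 3, let $B_n$ refer to the word $(Y_1,\dots,Y_n)$. Then $V_j/\sqrt\tau=\psi_j(B_n(j/n))$, where

$$
\psi_j(w)=\mathbb E\left(w+\frac{\mathrm{Bin}(n-j)-\omega(n-j)}{\sqrt\tau}\right)_+\ge w .
$$

For $j=\lfloor n/2\rfloor$, the central limit theorem and bounded second moments show that $\psi_j$ converges uniformly to $\psi(w)=\mathbb E(w+N/\sqrt2)_+$, with $N$ standard normal. The function $\psi$ is continuous, and $\psi(w)>w$.

Let the source switch from ones to $X_i^*$ after the first trial $j$ with $V_j\ge d'\sqrt\tau$, allowing $j=0$. By Eq. (F1) and the convergence of $B_n$,

$$
\liminf\mathbb P(\sqrt\tau D\ge d')\ge\mathbb P\big(\max B>d'\ \text{ or }\ \psi(B(\tfrac12))>d'\big).
$$

As $d'$ decreases to $d=\sqrt{\ell/2}$, the right side increases to

$$
\epsilon+\mathbb P\big(\max B\le d,\ \psi(B(\tfrac12))>d\big).
$$

Choose $w\in(0,d)$ with $\psi(w)>d$. The last event contains a uniform neighborhood of the tent-shaped path of height $w$ at $1/2$, so it has positive probability. Any $d'$ sufficiently close to $d$ therefore works. ∎

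## G. Application to quantum sampling and QKD

Suppose that a source with arbitrary quantum memory hands the verifier one system per trial. After receiving it, the verifier uses fresh randomness to check it with probability $k_i/n_i$. A check is a projective measurement $\{\Pi,1-\Pi\}$, where $\Pi$ denotes a pass. Choices and checked outcomes are announced immediately. Unchecked systems are stored out of the source's reach.

**Proposition G.1.** *Let $\rho_{\rm acc}$ be the subnormalized state of the $m$ stored systems on the event $R\ge a$. Let $P_{\le b}$ project onto the eigenspaces of $\sum_{j=1}^m\Pi_j$ with eigenvalues at most $b$. Then $\operatorname{Tr}(P_{\le b}\,\rho_{\rm acc})\le H(a,b)$.*

*Proof.* The trace is the probability of accepting and then finding at most $b$ passes when all stored systems are measured. A measurement on a stored system commutes with all later operations of the protocol. It may therefore be performed on arrival, with its result kept private, without changing the joint distribution. The resulting outcomes form a binary source, and Corollary B.3 applies. ∎

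In the quantum sampling framework [2], a bound of this form confines the accepted state, up to a small error, to a subspace with few failures. The sampling estimate for QKD in Lemma 6 of Ref. [3] likewise concerns a threshold event. By Corollary B.3, its assumption that the sample is independent of the outcomes can be weakened to Eq. (1) with no change in the bound. This settles the sampling step only. The other assumptions of a QKD security proof must still be verified for the protocol at hand.
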